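\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Rep}{\operatorname{Re}}
\newcommand{\OptSep}{\operatorname{OptSep}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\onenorm}[1]{\lVert #1\rVert_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\heading}[1]{\vspace{3mm}\noindent\textbf{#1}}

\begin{document}

\title{\bf Optimization over separable states\\ without a feasibility test}
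\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Shi and Wu showed how to maximize the expectation of a $k$-partite Hermitian
operator over separable states when the operator is given as a sum of $M$ tensor
products. We give a simpler, self-contained proof of their theorem. Their
algorithm has to decide which points of a net are close to the expectation values
of a quantum state. Ours treats the net points as directions, keeps one actual
state for each direction, and computes only top eigenvectors. The analysis is one
elementary inequality applied once per party. It also lowers the exponent of the
running time from $2(k-1)M$ to $2M\min\{k-1,2\}$, and gives the accompanying
PSPACE bound by a direct recursion.
\end{abstract}

\section{Introduction}\label{sec:intro}

How large can the expectation of an observable be in the absence of
entanglement? This quantity is the threshold of an entanglement witness, the
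extreme energy in mean-field theory, and the acceptance probability of a
$\mathrm{QMA}(2)$ verifier; see~\cite{HM13} for these and other connections.
Separable states are mixtures of product states, so the question is the following.

\begin{problem}\label{prob:opt}
For a Hermitian operator $Q$ on $\A_1\otimes\cdots\otimes\A_k$, where $k\ge2$ and
each $\A_t$ has dimension $d$, approximate
\[
 \OptSep(Q)=\max_{\rho_1,\dots,\rho_k}\tr\bigl(Q\,(\rho_1\otimes\cdots\otimes\rho_k)\bigr)
\]
with additive error $\delta$. Here $\rho_t$ ranges over the density operators on $\A_t$.
\end{problem}

At inverse polynomial precision the problem is NP-hard already for two
parties~\cite{Gur03,Gha10}. Shi and Wu~\cite{SW11} found a useful tractable case.
Following them, call $Q$ \emph{$(M,\vec w)$-decomposable} if
\begin{equation}\label{eq:decomp}
 Q=\sum_{i=1}^M Q^1_i\otimes\cdots\otimes Q^k_i,
 \qquad \opnorm{Q^t_i}\le w_t ,
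\end{equation}
where $w_t>0$ and the factors need not be Hermitian. Throughout, put
\[
 W=w_1\cdots w_k,\qquad L=(k-1)MW/\delta .
\]
Their main theorem~\cite[Theorem~5]{SW11} solves Problem~\ref{prob:opt}, given the
decomposition~\eqref{eq:decomp}, in time
\begin{equation}\label{eq:SW}
 O\bigl(L^{2(k-1)M}\bigr)\times\poly(d,M,k,W,1/\delta).
\end{equation}
A polynomial-space version~\cite[Corollary~4]{SW11} underlies their PSPACE bounds
for a restriction of $\mathrm{QMA}(2)$ and for multipartite local Hamiltonians.

\heading{Earlier proofs.}
The objective depends on $\rho_t$ only through the $M$ numbers
$\tr(Q^t_i\rho_t)$. Shi and Wu guess these numbers from a net, for $k-1$ parties
simultaneously, and control the error by a hybrid argument. A guess may be far
from anything that a state can produce, so each guess must pass a feasibility
test. They implement the test through a min-max reformulation and the matrix
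multiplicative weights method. As they note, a general semidefinite programming
solver suffices when only time matters, and this gives the shortest earlier proof
that we know. A feasibility test also appears in the later net algorithms of
Brand\~ao and Harrow for one-way LOCC measurements~\cite[Lemma~5]{BH15}, and of
Bernasconi and Malavolta for tensors of bounded Frobenius
norm~\cite[Section~1.2]{BM26}.

\heading{Our contributions.}
We prove the theorem of Shi and Wu with a different algorithm, which has the same
input and the same error guarantee but no feasibility test. It visits the parties
in order and maintains a list of product states of the parties seen so far. A net
point represents the combined effect of the parties still to come, and the list
holds one best response to each net point. An unrealizable net point does no harm,
because the response to it is still a state.

\begin{theorem}[Informal. See Section~\ref{sec:main}]
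Given~\eqref{eq:decomp}, Problem~\ref{prob:opt} reduces to at most
$k\max\{L,7\}^{2M\min\{k-1,2\}}$ computations of a top eigenvector of a
$d\times d$ matrix.
\end{theorem}

\begin{corollary}[Informal. See Section~\ref{sec:main}]
If $\log d$, $k$, $M$ and $W/\delta$ are polynomial in $n$, the same algorithm can
be run in space polynomial in $n$.
\end{corollary}

The proofs use no semidefinite programming, min-max theorem, multiplicative
weights or parallel linear algebra. Only one direction of the error needs an
estimate, since every value considered is attained by a product state. The theorem
is also stronger than~\eqref{eq:SW}: for fixed $M$ the running time is polynomial
in the number of parties.

The ingredients have precedents. For $k=2$ our algorithm is, apart from the choice
of net, the low-rank bilinear maximization method of Asteris, Kyrillidis,
Papailiopoulos and Dimakis~\cite[Section~3]{AKPD16}, with eigenvector computations
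as its linear oracles. Replacing a set by a few points that are nearly extreme in
every direction is the idea of an $\epsilon$-kernel~\cite{AHV04}. Doing so after
each step of a dynamic program is the idea of point-based value
iteration~\cite{PGT03}. Dynamic programming over nets was applied to quantum
chains in~\cite{SC10,AAI10}, and~\cite{BM26} already avoids a product of nets by
summarizing the first $t$ parties in one short vector. Finally, we use unbiased
randomized rounding~\cite{RT87} in the analysis. Our contribution is to combine
these ideas into a short proof of the full $k$-partite theorem. No result of these
papers is needed below.

\heading{Open problems.}
Our exponent is $2M$ for two parties and $4M$ for three or more. It would be
interesting to reach $2M$ for every $k$ by an equally short argument.

\heading{Organization:}
Section~\ref{sec:net} defines the net and proves the one inequality we need.
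Section~\ref{sec:main} presents the algorithm and bounds its error, time and
space. Appendix~\ref{app:top} treats eigenvector computation in finite precision.

\heading{Notations:}
For $x,y\in\mathbb{C}^M$ we write
\[
 x\circ y=(x_1y_1,\dots,x_My_M),\qquad x\cdot y=\Rep\sum_{i=1}^M x_iy_i ,
\]
so that $(x\circ y)\cdot z=x\cdot(y\circ z)$. The all-ones vector is $\one$. The
set $\Ball=\{x\in\mathbb{C}^M: |x_i|\le1\text{ for all }i\}$ is closed under
$\circ$, and $|x\cdot z|\le\onenorm{z}=\sum_i|z_i|$ whenever $x\in\Ball$. The
operator norm is $\opnorm{\cdot}$, and the Hermitian part of a matrix $A$ is
$(A+A^*)/2$. Input numbers are written in binary fixed point with at most $\ell$
bits each, and running times suppress a factor polynomial in $\ell$.

\section{Epsilon Net of Directions}\label{sec:net}

Fix an integer $m\ge1$. Let $\G$ be the set of vectors in $\mathbb{C}^M$ whose
$2M$ real coordinates all lie in $\{-1,-1+\frac2m,\dots,1\}$. Put
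\[
 N=|\G|=(m+1)^{2M},\qquad \epsilon=\sqrt2\,M/m .
\]

\begin{definition}[Best response]
Let $X\subseteq\Ball$, $g\in\mathbb{C}^M$ and $\eta\ge0$. A point $x_g\in X$ is an
\emph{$\eta$-best response} to $g$ in $X$ if $x_g\cdot g\ge x\cdot g-\eta$ for all
$x\in X$.
\end{definition}

The responses to the points of $\G$ do nearly as well as all of $X$, in every
direction.

\begin{lemma}\label{lm:net}
Let $X\subseteq\Ball$, and for each $g\in\G$ let $x_g$ be an $\eta$-best response
to $g$ in $X$. Then for all $x\in X$ and $y\in\Ball$,
\[
 \max_{g\in\G}\;x_g\cdot y\;\ge\;x\cdot y-\eta-\epsilon .
\]
\end{lemma}

\begin{proof}
Every $g\in\G$ satisfies
\begin{equation}\label{eq:key}
 x_g\cdot y\;\ge\;x_g\cdot g-\onenorm{g-y}\;\ge\;x\cdot g-\eta-\onenorm{g-y}.
\end{equation}
Choose $g$ by rounding each real coordinate of $y$ at random to one of its two
neighboring grid values, so that $\mathbb{E}\,g=y$. These values are $2/m$ apart,
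so each real coordinate has variance at most $1/m^2$. Hence
$\mathbb{E}|g_i-y_i|\le\sqrt2/m$ and $\mathbb{E}\onenorm{g-y}\le\epsilon$. Now
take expectations in~\eqref{eq:key}.
\end{proof}

\section{The Main Algorithm}\label{sec:main}

We first normalize. Divide each $Q^t_i$ by $w_t$ and $\delta$ by $W$, and multiply
the final answer by $W$. This leaves $L$ unchanged and lets us assume $w_t=1$ for
all $t$. A density operator $\rho$ on $\A_t$ then gives a vector
\[
 q^t(\rho)=\bigl(\tr(Q^t_1\rho),\dots,\tr(Q^t_M\rho)\bigr)\in\Ball ,
\]
and the objective, being real, equals
\begin{equation}\label{eq:objective}
 \tr\bigl(Q\,(\rho_1\otimes\cdots\otimes\rho_k)\bigr)
 =\bigl(q^1(\rho_1)\circ\cdots\circ q^k(\rho_k)\bigr)\cdot\one .
\end{equation}
This number lies in $[-M,M]$. We may therefore assume $\delta<M$, as otherwise $0$
is a correct answer.

The algorithm has one subroutine. For a Hermitian matrix $H$, let $\Top(H)$ be a
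density operator $\rho$ with $\tr(H\rho)\ge\lambda_{\max}(H)-\eta$. A reader who
grants exact eigenvector computations may take the projector onto a top
eigenvector. The following routine lemma, proved by the power method in
Appendix~\ref{app:top}, is needed only to account for precision and space.

\begin{lemma}\label{lm:top}
Let $0<\eta\le R$, and let $H$ be a $d\times d$ Hermitian matrix with
$\opnorm H\le R$. Suppose that $\eta$, $R$ and the entries of $H$ are given by
rationals of at most $b$ bits. Then a choice of $\Top(H)$ can be computed in time
$\poly(d,R/\eta,b)$. Its entries are Gaussian integers over a common denominator,
all of $\poly(\log d,R/\eta)$ bits regardless of $b$. Given access to the entries
of $H$, each of these integers can be computed in space $\poly(\log d,R/\eta,b)$.
\end{lemma}

\begin{figure}[t]
\noindent\hrulefill
\begin{enumerate}
\item Let $m=\lceil 3L/4\rceil$ and $\eta=\delta/(10k)$. Let
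 $\G_1=\dots=\G_{k-1}=\G$, $\G_k=\{\one\}$ and $S_0=\{\one\}$.
\item For $t=1,\dots,k$, compute the list $S_t=\{x^t_g: g\in\G_t\}$, where $x^t_g$
 is obtained as follows.
 \begin{enumerate}
 \item For each $s\in S_{t-1}$, let $H$ be the Hermitian part of
  $\sum_{i=1}^M s_ig_iQ^t_i$ and form the candidate $s\circ q^t(\Top(H))$.
 \item Let $x^t_g$ be the first candidate $x$ that maximizes $x\cdot g$.
 \end{enumerate}
\item Let $v=x^k_{\one}\cdot\one$. Return $v+\delta$.
\end{enumerate}
\noindent\hrulefill
\caption{The best-response algorithm, for normalized input.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Let $Q$ be an $(M,\vec w)$-decomposable Hermitian operator, given by a
decomposition~\eqref{eq:decomp}, and let $\delta>0$. With the normalization above,
the deterministic algorithm in Fig.~\ref{fig:alg} computes $\OptSep(Q)$ to within
$\delta$ in time
\[
 \max\{L,7\}^{2M\min\{k-1,\,2\}}\times\poly(d,M,k,W/\delta).
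\]
\end{theorem}

\begin{proof}
We begin with correctness. By construction, each element of $S_t$ has the form
$q^1(\rho_1)\circ\cdots\circ q^t(\rho_t)$ for some density operators. Thus
$S_t\subseteq\Ball$, and $v\le\OptSep(Q)$ by~\eqref{eq:objective}.

For the lower bound, the matrix $H$ in Step~2(a) satisfies
$(s\circ q^t(\rho))\cdot g=\tr(H\rho)$ for every density operator $\rho$. So
$x^t_g$ is an $\eta$-best response to $g$ in
\[
 X_t=\{s\circ q^t(\rho): s\in S_{t-1},\ \rho\text{ a density operator on }\A_t\}
 \subseteq\Ball .
\]
Fix an optimal product state $\sigma_1\otimes\cdots\otimes\sigma_k$, and for
$0\le t\le k$ put
\[
 y^t=q^{t+1}(\sigma_{t+1})\circ\cdots\circ q^k(\sigma_k)\in\Ball,
 \qquad v_t=\max_{s\in S_t}\;s\cdot y^t ,
\]
where $y^k=\one$. Then $v_0=\OptSep(Q)$ and $v_k=v$. If $s\in S_{t-1}$ attains
$v_{t-1}$, then $x=s\circ q^t(\sigma_t)$ lies in $X_t$ and $x\cdot y^t=v_{t-1}$.
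For $t<k$, Lemma~\ref{lm:net} therefore gives $v_t\ge v_{t-1}-\eta-\epsilon$. For
$t=k$ the algorithm responds to $y^k=\one$ itself, so $v_k\ge v_{k-1}-\eta$.
Adding these inequalities,
\[
 0\le\OptSep(Q)-v\le k\eta+(k-1)\frac{\sqrt2\,M}{m}
 \le\Bigl(\frac1{10}+\frac{4\sqrt2}{3}\Bigr)\delta<2\delta .
\]
Hence $v+\delta$ is within $\delta$ of $\OptSep(Q)$.

We turn to efficiency. The number of candidates is
\[
 \sum_{t=1}^k|S_{t-1}|\,|\G_t|\le 2N+(k-2)N^2\le kN^{\min\{k-1,2\}} .
\]
Here $N=(m+1)^{2M}\le\max\{L,7\}^{2M}$, because $m+1\le7$ if $L\le8$, and
$m+1\le 3L/4+2\le L$ otherwise. Each candidate costs polynomially many arithmetic
operations and one call to Lemma~\ref{lm:top} with $R=2M$. Every list element is
an entrywise product of at most $k$ vectors of the form $q^t(\Top(H))$, so by that
lemma all numbers have $\poly(\log d,M,k,W/\delta,\ell)$ bits. This gives the
stated time.
\end{proof}

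\noindent\textbf{Remarks.}
First, Theorem~\ref{thm:main} implies the bound~\eqref{eq:SW}. In~\cite{SW11} that
bound comes from a grid with $O(L^2)$ points per complex coordinate, so its
implied constant sits in the base of the power. In that sense we match or improve
it for all $L\ge1$, and $L<1$ falls under the trivial case $\delta\ge MW$. We even
obtain~\eqref{eq:SW} with no constant in the base whenever $L\ge7$. The same holds
whenever $\delta\le W$, since then $L\ge(k-1)M$, and $L<7$ forces $N=O(1)$.

Second, by recording the states behind each list element, the algorithm also
outputs a product state of value at least $\OptSep(Q)-2\delta$. For minimization,
apply it to $-Q$.

Third, the lists need not be stored, which gives the space bound.

\begin{corollary}\label{cor:pspace}
Suppose that an input of length $n$ specifies $\delta$ and a
decomposition~\eqref{eq:decomp} whose parameters and matrix entries can be
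computed in space $\poly(n)$. If $\log d$, $k$, $M$, $W/\delta$ and $\ell$ are at
most $\poly(n)$, then $\OptSep(Q)$ can be computed to within $\delta$ in space
$\poly(n)$.
\end{corollary}

\begin{proof}
A point of $\G$ has $\poly(n)$ bits, and so does a candidate, by the proof of
Theorem~\ref{thm:main}. Compute $x^t_g$ recursively. Run through
$g'\in\G_{t-1}$, obtain $s=x^{t-1}_{g'}$ by a recursive call, form the candidate
for $s$, and retain only the best candidate so far. (For $t=1$, use just
$s=\one$.) Given $s$ and $g$, any entry of $H$ can be computed in polynomial
space, and hence so can any entry of $\Top(H)$, by Lemma~\ref{lm:top}. Each
coordinate of $q^t(\Top(H))$ is then a sum of $d^2$ terms over a common
denominator, which we add one at a time. The recursion has depth $k$, and each
level uses $\poly(n)$ space.
\end{proof}

\noindent\textbf{Remarks.}
Irrational entries, such as those coming from a quantum circuit, are allowed if
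they can be computed to polynomially many bits. After normalizing, put
$\gamma=\delta/(4kM)$, multiply each factor by $1-\gamma$, and round it with error
at most $\gamma$ in operator norm. The new factors have norm at most $1$ and are
within $2\gamma$ of the old ones. So the right side of~\eqref{eq:objective}
changes by at most $2kM\gamma=\delta/2$. Our analysis applies to that expression
whether or not the rounded operator is Hermitian, and it remains to run the
algorithm with error $\delta/2$.

\appendix

\section{Proof of Lemma~\ref{lm:top}}\label{app:top}

\begin{proof}
Let $u=\eta/(4d)$. Round the real and imaginary parts of the entries of $H/u$ to
the nearest integers, breaking ties toward zero. The result is a Hermitian matrix
$A$ with $\opnorm{H-uA}\le ud=\eta/4$. In particular $\opnorm{uA}\le5R/4$. Put
\[
 P=A+\lceil 2R/u\rceil I,\qquad
 r=1+\lceil 8R/\eta\rceil\,\lceil\log_2 d\rceil,\qquad
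 \rho=\frac{P^r}{\tr P^r}.
\]
The matrix $P$ is positive definite, so $\rho$ is a density operator, and
$\lambda=\lambda_{\max}(P)$ is at most $4R/u$. The power mean inequality for the
eigenvalues of $P$ says that
$\frac1d\tr P^{r+1}\ge(\frac1d\tr P^r)^{1+1/r}$. Hence
\[
 \tr(P\rho)=\frac{\tr P^{r+1}}{\tr P^r}
 \ge\Bigl(\frac{\tr P^r}{d}\Bigr)^{1/r}
 \ge\lambda d^{-1/r}
 \ge\lambda-\frac{\lambda\ln d}{r}
 \ge\lambda-\frac{\eta}{2u}.
\]
Thus $\tr(uA\rho)\ge\lambda_{\max}(uA)-\eta/2$. Replacing $uA$ by $H$ changes each
side by at most $\eta/4$, so we may take $\Top(H)=\rho$.

The entries of $P^r$ are Gaussian integers of modulus at most
$\lambda^r\le(16dR/\eta)^r$, and $\tr P^r\le d\lambda^r$. This gives the bound on
their length, and repeated multiplication gives the time bound. For the space
bound, write
\[
 (P^r)_{j_0j_r}=\sum_{j_1,\dots,j_{r-1}}P_{j_0j_1}P_{j_1j_2}\cdots P_{j_{r-1}j_r}
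\]
and add the terms one at a time, recomputing entries of $P$ from $H$ as needed.
The indices occupy $O(r\log(2d))$ bits, and every partial sum has modulus at most
$(d\lambda)^r$. The denominator $\tr P^r$ is computed in the same way.
\end{proof}

\end{document}
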